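# Hybrid Proximal-Point Schemes without Uniform Smoothness or Uniform Convexity: Convergence Theorems and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the geometric hypotheses in the strong convergence theorem of Zeng, Lin, and Yao can be weakened. Under their conditions on the data and parameters, their scheme converges strongly in every reflexive Kadec-Klee space whose norm is weakly uniformly convex and uniformly Gâteaux differentiable. For one maximal monotone operator, without relaxation or a constraint set, ordinary smoothness can replace the last condition. This also removes uniform smoothness from the theorem of Kamimura and Takahashi. For two operators the replacement fails: in a uniformly convex $C^\infty$ renorming of $\ell^2$, an affine skew operator and a redundant subspace constraint make the iterates converge weakly to a nonsolution. In a second renorming, which is uniformly smooth and locally uniformly convex, the scheme fails for a single convex function.

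## 1. Introduction

Throughout, $X$ is a real reflexive, strictly convex, and smooth Banach space, and $J:X\to X^*$ is its normalized duality mapping. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1.1}$$
The generalized projection $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ on a nonempty closed convex set $D$. The resolvent of a maximal monotone operator $T:X\to2^{X^*}$ is $J^T_r=(J+rT)^{-1}J$.

Given a nonempty closed convex set $C$, a bifunction $f:C\times C\to\mathbb R$, and a mapping $A:C\to X^*$, write $F(x,y)=f(x,y)+\langle y-x,Ax\rangle$. The generalized equilibrium problem asks for a point of
$$EP=\{x\in C:F(x,y)\ge0\ \text{for all } y\in C\}. \tag{1.2}$$
Its resolvent $K_rx$ is the point $u\in C$ with $rF(u,y)+\langle y-u,Ju-Jx\rangle\ge0$ for all $y\in C$.

To find a point of $\Omega=T^{-1}0\cap\widetilde T^{-1}0\cap EP$, Zeng, Lin, and Yao [1] start from any $x_0\in X$ and iterate
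$$
\begin{aligned}
&a_n=J^T_{r_n}x_n,\qquad J\tilde x_n=\alpha_nJx_0+(1-\alpha_n)\big(\beta_nJx_n+(1-\beta_n)Ja_n\big),\\
&Jv_n=\tilde\beta_nJx_0+(1-\tilde\beta_n)J\tilde x_n,\qquad b_n=J^{\widetilde T}_{r_n}v_n,\\
&Jy_n=\tilde\alpha_nJ\tilde x_n+(1-\tilde\alpha_n)Jb_n,\qquad u_n=K_{r_n}y_n,\\
&H_n=\{z\in C:\phi(z,u_n)\le\gamma_n\phi(z,x_0)+(1-\gamma_n)\phi(z,x_n)\},\\
&W_n=\{z\in C:\langle z-x_n,Jx_n-Jx_0\rangle\ge0\},\qquad x_{n+1}=\Pi_{H_n\cap W_n}x_0,
\end{aligned}\tag{1.3}
$$
where $\gamma_n=\alpha_n+(1-\alpha_n)(1-\tilde\alpha_n)\tilde\beta_n$. They prove in [1, Theorem 3.2] that $x_n\to\Pi_\Omega x_0$ when $X$ is uniformly convex and uniformly smooth, subject to parameter conditions and a continuity proviso on the resolvents of $\widetilde T$.

Hybrid proximal schemes were developed by Solodov and Svaiter [2] in Hilbert space. The Banach space theorems of Kamimura and Takahashi [3], Matsushita and Takahashi [4], and Ceng et al. [5] use the same geometry as [1]. Kohsaka and Takahashi [6] showed that a uniformly Gâteaux differentiable norm gives the demiclosedness of resolvents on which such proofs rest.

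Less smoothness is known to suffice for other algorithms. Ohsawa and Takahashi [7] use metric resolvents and metric projections in smooth uniformly convex spaces. Kimura and Takahashi [8] treat the shrinking projection method, which retains every earlier cut, in Kadec-Klee spaces with a Fréchet differentiable norm.

Here we keep the algorithm and ask which geometry it needs. Section 3 shows that the weak forms of uniform convexity and uniform smoothness suffice for (1.3), together with the Kadec-Klee property, which is necessary. The proviso of [1] is not needed. We then show that one unrelaxed, unconstrained operator requires no uniformity in the smoothness at all. That proof averages against the Lagrange multipliers of the projections instead of using demiclosedness.

Section 4 shows where these improvements stop. Once a second operator is present, even a uniformly convex $C^\infty$ norm is insufficient. Local uniform convexity is insufficient already for one operator in a uniformly smooth space.

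## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Consider sequences with $\|x_n\|\to1$, $\|y_n\|\to1$, and $\|x_n+y_n\|\to2$.

- $X$ is *weakly uniformly convex* (WUR) if such sequences always satisfy $x_n-y_n\rightharpoonup0$.
- $X$ is *locally uniformly convex* (LUR) if $x_n-y_n\to0$ whenever one of them is constant.

By Šmulyan's theorem, the norm of our reflexive space $X$ is *uniformly Gâteaux differentiable* (UG) exactly when $X^*$ is WUR. The *Kadec-Klee property* says that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. It follows from LUR, and is equivalent to LUR in a WUR space. See [9] for these notions.

We use the convexity of $\phi(\cdot,y)$ and $\phi(x,J^{-1}\cdot)$, and the identity
$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle z-y,Jy-Jx\rangle. \tag{2.1}$$
With monotonicity, this identity gives
$$\phi(p,J_r^Tx)+\phi(J_r^Tx,x)\le\phi(p,x),\qquad p\in T^{-1}0. \tag{2.2}$$

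**Assumption A.** The operators $T,\widetilde T$ are maximal monotone, $A$ is monotone and continuous, and $\Omega\ne\emptyset$. For all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The bifunction $F$ then also satisfies (A1)–(A4), so the following result applies.

**Lemma 2.1** (Blum and Oettli [10], Aoyama et al. [11]). *There is a maximal monotone operator $B$ with $B^{-1}0=EP$ and $J_r^B=K_r$ for all $r>0$.*

The next two lemmas are standard arguments, given in the generality we need.

**Lemma 2.2.** *Let $\{x_n\},\{y_n\}$ be bounded and let $\phi(x_n,y_n)\to0$. Then:*

*(i) $\|x_n\|-\|y_n\|\to0$ and $\langle x_n,Jy_n-Jx_n\rangle\to0$;*

*(ii) $x_n-y_n\rightharpoonup0$ if $X$ is WUR, and $Jx_n-Jy_n\rightharpoonup0$ if $X$ is UG;*

*(iii) $x_n-y_n\to0$ if $X$ is LUR and one sequence is constant;*

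*(iv) $Jy_n\rightharpoonup Jx$ if $x_n\equiv x$.*

*Proof.* Part (i) follows from
$$\phi(x,y)=(\|x\|-\|y\|)^2+2(\|x\|\|y\|-\langle x,Jy\rangle).$$
Along a subsequence on which $\|x_n\|\to\rho$, both $\langle x_n+y_n,Jy_n\rangle$ and $\langle x_n,Jx_n+Jy_n\rangle$ tend to $2\rho^2$. Thus $\|x_n+y_n\|$ and $\|Jx_n+Jy_n\|$ tend to $2\rho$, which gives (ii) and (iii). In (iv), every weak cluster point $\xi$ of $\{Jy_n\}$ satisfies $\|\xi\|\le\|x\|$ and $\langle x,\xi\rangle=\|x\|^2$. Smoothness gives $\xi=Jx$. ∎

**Lemma 2.3.** *Let $\Omega\subset C$ be nonempty, closed, and convex, and let $p=\Pi_\Omega x_0$. Define $W_n$ and $x_{n+1}$ as in (1.3), using any closed convex sets $H_n$ with*
$$\Omega\subset H_n\subset\{z:\phi(z,u_n)\le\gamma_n\phi(z,x_0)+(1-\gamma_n)\phi(z,x_n)\},$$
*where $u_n\in X$ and $[0,1]\ni\gamma_n\to0$. Then $\{x_n\}$ is well defined, $\{x_n\}$ and $\{u_n\}$ are bounded, and*
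$$\phi(x_n,x_0)\uparrow d\le\phi(p,x_0),\qquad \phi(p,x_n)\le\phi(p,x_0)-\phi(x_n,x_0), \tag{2.3}$$
$$\phi(x_{n+1},x_n)\to0,\qquad\phi(x_{n+1},u_n)\to0. \tag{2.4}$$

*Proof.* The optimality condition for $x_{n+1}$ says that $H_n\cap W_n\subset W_{n+1}$. Hence $\Omega\subset W_n$ by induction. By (2.1), $\phi(z,x_n)\le\phi(z,x_0)-\phi(x_n,x_0)$ for $z\in W_n$. Taking $z=p$ and $z=x_{n+1}$ gives the assertions about $\{x_n\}$. Those about $\{u_n\}$ follow from $p,x_{n+1}\in H_n$. ∎

## 3. Strong Convergence Theorems

We begin with the full scheme.

**Theorem 3.1.** *Let $X$ be WUR and UG, and let Assumption A hold. Suppose that $\alpha_n,\beta_n,\tilde\alpha_n,\tilde\beta_n\in[0,1]$ and $r_n>0$ satisfy*
$$\alpha_n\to0,\quad\tilde\beta_n\to0,\quad\limsup\beta_n<1,\quad\limsup\tilde\alpha_n<1,\quad\liminf r_n>0. \tag{3.1}$$
*Then the sequence (1.3) converges weakly to $p=\Pi_\Omega x_0$, and $\|x_n\|\to\|p\|$. It converges strongly if $X$ has the Kadec-Klee property.*

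*Proof.* Convexity, (2.2), and Lemma 2.1 give, for $z\in\Omega$,
$$\phi(z,u_n)+E_n\le\gamma_n\phi(z,x_0)+(1-\gamma_n)\phi(z,x_n),$$
where
$$E_n=(1-\gamma_n)(1-\beta_n)\phi(a_n,x_n)+(1-\tilde\alpha_n)\phi(b_n,v_n)+\phi(u_n,y_n).$$
Thus Lemma 2.3 applies, and the same estimates show that all the sequences in (1.3) are bounded.

By (2.4) and Lemma 2.2, $\|x_n\|-\|u_n\|\to0$ and $Jx_n-Ju_n\rightharpoonup0$. Hence $\phi(p,x_n)-\phi(p,u_n)\to0$, and $E_n\to0$. Therefore $\phi(a_n,x_n)$, $\phi(b_n,v_n)$, and $\phi(u_n,y_n)$ tend to zero. Moreover,
$$\phi(a_n,v_n)\le(\alpha_n+\tilde\beta_n)\phi(a_n,x_0)+\phi(a_n,x_n)\to0.$$
Since $X$ is WUR, $a_n-x_n$, $b_n-x_n$, and $u_n-x_n$ are weakly null.

Let $\hat x$ be a weak cluster point of $\{x_n\}$. Lemma 2.2 shows that $q_n=(Jx_n-Ja_n)/r_n\in Ta_n$ satisfies $q_n\rightharpoonup0$ and $\langle a_n,q_n\rangle\to0$. For $y^*\in Ty$, the inequality $\langle y-a_n,y^*-q_n\rangle\ge0$ then yields $\langle y-\hat x,y^*\rangle\ge0$. Maximality gives $0\in T\hat x$. The same argument applies to $\widetilde T$ and $B$, so $\hat x\in\Omega$.

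Now $\phi(\hat x,x_0)\le d\le\phi(p,x_0)$ forces $\hat x=p$ and $d=\phi(p,x_0)$. This proves both assertions. ∎

For one operator, the UG hypothesis can be dropped.

**Theorem 3.2.** *Let $X$ be LUR, and suppose that $X$ is WUR or that $x_0=0$. Let $T$ be maximal monotone with $T^{-1}0\ne\emptyset$, let $[0,1]\ni\gamma_n\to0$, and let $\inf r_n>0$. Define*
$$
\begin{gathered}
Jy_n=\gamma_nJx_0+(1-\gamma_n)Jx_n,\qquad u_n=J^T_{r_n}y_n,\qquad q_n=(Jy_n-Ju_n)/r_n,\\
x_{n+1}=\Pi_{H_n\cap W_n}x_0,
\end{gathered}\tag{3.2}
$$
*with $H_n,W_n$ as in (1.3) and $C=X$. Then $x_n\to p=\Pi_{T^{-1}0}x_0$. The same holds if $H_n$ is replaced by*
$$\{z:\langle z-u_n,q_n\rangle\le0\}. \tag{3.3}$$

*Proof.* By (2.1) and convexity, the set (3.3) lies between $T^{-1}0$ and the original $H_n$. So Lemma 2.3 applies to both choices. In both, $H_n$ contains $u_n$ and is given by one inequality of the form $\langle z,q_n\rangle\le\text{const}$.

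By (2.3) and Lemma 2.2(iii), it suffices to prove $d=\phi(p,x_0)$. Suppose instead that $d<\phi(p,x_0)$, and consider the open set
$$U=\{z:\phi(z,x_0)<d\}.$$
The vectors $q_n\in Tu_n$ are bounded, and $Jy_n-Jx_n\to0$. From (2.4) and Lemma 2.2 we obtain
$$\langle x_{n+1},q_n\rangle\to0,\qquad\limsup\langle u_n,q_n\rangle\le0,\qquad\phi(u_n,x_0)\to d. \tag{3.4}$$
The second relation uses $r_n\langle u_n,q_n\rangle\le\|u_n\|(\|y_n\|-\|u_n\|)$. The third uses $\langle u_n-x_n,Jx_0\rangle\to0$, which holds under either hypothesis.

Call a sequence $\{\nu_n\}$ of probability vectors on the nonnegative integers *escaping* if $\nu_n(k)\to0$ for each $k$. A *mean limit* is a weak cluster point $(\bar u,\bar q)$ of $\sum_k\nu_n(k)(u_k,q_k)$ for such a sequence. Every escaping sequence has one. We average the monotonicity inequalities, a device familiar from ergodic methods [12].

*Step 1. Every mean limit satisfies $\phi(\bar u,x_0)\le d$, $\langle\bar u,\bar q\rangle\le0$, and $\bar q\ne0$.*

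The first assertion follows from (3.4), convexity, and weak lower semicontinuity. For the second, monotonicity gives
$$\langle u_j,q_k\rangle+\langle u_k,q_j\rangle\le\langle u_j,q_j\rangle+\langle u_k,q_k\rangle. \tag{3.5}$$
Average in $j$ and pass to the limit, then do the same in $k$.

For the third, average $\langle y-u_k,y^*-q_k\rangle\ge0$ to get $\langle y-\bar u,y^*\rangle\ge\langle y,\bar q\rangle$ whenever $y^*\in Ty$. If $\bar q=0$, then $\bar u\in T^{-1}0$. This contradicts $\phi(\bar u,x_0)<\phi(p,x_0)$.

*Step 2. No subsequence of $\{x_n\}$ converges in norm. In particular, $d>0$.*

If $x_{n_j+1}\to x$, then (2.4) gives $\phi(x,x_{n_j})\to0$ and $\phi(x,u_{n_j})\to0$. Lemma 2.2(iv) yields $q_{n_j}\rightharpoonup0$. This contradicts Step 1 for the point masses at $n_j$.

*Step 3. If $x_0=0$, then $0\in U$. If $X$ is WUR, then $\bar u\in U$ for every mean limit.*

The first statement follows from $d>0$. For the second, suppose $\phi(\bar u,x_0)=d$. By (2.1),
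$$\phi(x_k,\bar u)=\phi(x_k,x_0)-d-2\langle x_k-\bar u,J\bar u-Jx_0\rangle.$$
Since $x_k-u_k\rightharpoonup0$, the averages of the right side tend to zero along the subsequence defining $\bar u$. Thus $\liminf\phi(x_k,\bar u)=0$. By Lemma 2.2(iii), this contradicts Step 2.

*Step 4. We form probability vectors from the Lagrange multipliers.*

Put $g_n=Jx_n-Jx_0$ and $\ell_n(z)=\langle z-x_n,g_n\rangle$. By (2.1),
$$\ell_n(z)<0\quad\text{for each }z\in U\text{ and all large }n. \tag{3.6}$$
The point $x_{n+1}$ minimizes $\phi(\cdot,x_0)$ subject to two affine inequalities. Farkas' lemma therefore gives $s_n,t_n\ge0$ with
$$g_{n+1}=s_ng_n-t_nq_n,$$
where a multiplier vanishes unless its constraint is active. In particular, $s_n\ell_n(x_{n+1})=0$, and since $u_n\in H_n$,
$$t_n>0\ \Longrightarrow\ \langle u_n,q_n\rangle\le\langle x_{n+1},q_n\rangle. \tag{3.7}$$
It follows that $\ell_{n+1}(z)=s_n\ell_n(z)+t_n\langle x_{n+1}-z,q_n\rangle$.

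Set $\Lambda_0=0$ and $\Lambda_{n+1}=s_n\Lambda_n+t_n$. Since $\ell_0=0$, the function $\ell_n$ is a nonnegative combination of the functions $\langle x_{k+1}-\cdot\,,q_k\rangle$, $k<n$, with total weight $\Lambda_n$. For large $n$ we have $g_n\ne0$, so $\Lambda_n>0$. Normalizing gives probability vectors $\mu_n$ with
$$\frac{\ell_n(z)}{\Lambda_n}=\sum_{k<n}\mu_n(k)\langle x_{k+1}-z,q_k\rangle,\qquad\mu_{n+1}=(1-\theta_n)\mu_n+\theta_n\delta_n. \tag{3.8}$$
Here $\theta_n=t_n/\Lambda_{n+1}\in[0,1]$, and $\delta_n$ is the point mass at $n$.

*Step 5. The case $\sum\theta_n=\infty$ is impossible.*

In this case $\{\mu_n\}$ is escaping. By (3.4), (3.6), and (3.8), a corresponding mean limit satisfies $\langle z,\bar q\rangle\ge0$ on $U$. The inequality is strict, because $U$ is open and $\bar q\ne0$. Thus $0\notin U$, and $\bar u\notin U$ by Step 1. This contradicts Step 3.

*Step 6. The case $\sum\theta_n<\infty$ is impossible.*

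Now $\mu_n$ converges in $\ell^1$ to a probability vector $\mu$, and $-g_n/\Lambda_n\to q:=\sum\mu(k)q_k$ in norm.

Suppose first that $q\ne0$, and let $x_{n_j}\rightharpoonup x$. By (3.6), $\langle z-x,q\rangle\ge0$ on $U$, so $x\notin U$. Hence $\phi(x,x_0)=d$, which implies $\|x_{n_j}\|\to\|x\|$. The Kadec-Klee property now contradicts Step 2.

Suppose next that $q=0$. Passing to the limit in (3.8) gives
$$\sum_k\mu(k)\langle x_{k+1}-z,q_k\rangle=0,\qquad z\in X. \tag{3.9}$$
By monotonicity and (3.7),
$$0\le\tfrac12\sum_{j,k}\mu(j)\mu(k)\langle u_j-u_k,q_j-q_k\rangle=\sum_k\mu(k)\langle u_k,q_k\rangle\le\sum_k\mu(k)\langle x_{k+1},q_k\rangle=0.$$
So (3.5) and (3.7) are equalities on the support of $\mu$.

For large $n$, the restriction of $\mu$ to $\{k<n\}$ is a positive multiple of $\mu_n$. The part of the sum (3.9) with $k\ge n$ is therefore a negative multiple of $\ell_n(z)$. In particular, every tail of $\mu$ is nonzero.

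The normalized tails form an escaping sequence. By (3.4) and (3.6), a corresponding mean limit satisfies $\langle z,\bar q\rangle\le0$ on $U$, and again the inequality is strict. On the other hand, averaging the equality (3.5), with $\langle u_k,q_k\rangle=\langle x_{k+1},q_k\rangle\to0$ on the support, gives $\langle\bar u,\bar q\rangle=0$. Neither $0$ nor $\bar u$ belongs to $U$, contrary to Step 3. ∎

**Corollary 3.3.** *The algorithm of Kamimura and Takahashi [3], which is (3.2) with $\gamma_n=0$ and the cut (3.3), converges strongly to $\Pi_{T^{-1}0}x_0$ in every smooth uniformly convex space, whenever $T$ is maximal monotone, $T^{-1}0\ne\emptyset$, and $\inf r_n>0$.*

*Remark 3.4.* Let $h$ be continuous and convex. Take $C=X$, $A=0$, $T=\widetilde T=0$, $f(x,y)=h(y)-h(x)$, $\alpha_n=\tilde\beta_n=0$, and $r_n=1$ in (1.3). Whatever $\beta_n$ and $\tilde\alpha_n$ are, we obtain (3.2) for $\partial h$ with $\gamma_n=0$. We call this the *hybrid sequence of $h$*.

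**Proposition 3.5.** *Suppose that, for every continuous convex $h$ attaining its minimum, the hybrid sequence of $h$ from $x_0=0$ converges strongly to the minimizer of least norm. Then $X$ has the Kadec-Klee property.*

*Proof.* If the property fails at a unit vector $p$, Šmulyan's criterion [9] shows that the dual norm is not Fréchet differentiable at $Jp$. Hence there are unit functionals $\eta_j\to Jp$ such that $J^{-1}\eta_j\rightharpoonup p$ but $\inf_j\|J^{-1}\eta_j-p\|>0$.

Put $\theta_j=\langle p,\eta_j\rangle-1/j$ and $p_j=\theta_jJ^{-1}\eta_j$. Since $p_j\rightharpoonup p$, we may pass to a subsequence with $\theta_j>0$ and $\langle p_k,\eta_j\rangle\ge\theta_j$ for $k\ge j$. For any $\lambda_j\in(0,1]$, the minimizer of least norm of
$$h_k(z)=\max_{j\le k}\lambda_j(\theta_j-\langle z,\eta_j\rangle)_+^2$$
is then $p_k$.

Choose the $\lambda_j$ inductively. Given $h_k$, let $N_k$ be the first time its hybrid sequence comes within $1/k$ of $p_k$. We have $h_k(u_n)>0$ for $n<N_k$. Indeed, $\partial h_k=\{0\}$ at minimizers, so otherwise $x_n=u_n$ is a minimizer, and (2.3) gives $x_n=p_k$. Require all later $\lambda_j$ to be so small that $h=\sup_kh_k$ agrees with $h_k$ at these finitely many $u_n$.

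Then $h$ is continuous and convex, $h(p)=0=\min h$, and $\partial h_k(u_n)\subset\partial h(u_n)$ for $n<N_k$. The hybrid sequence of $h$ therefore comes within $1/k$ of every $p_k$. Since $\{p_k\}$ has no norm-convergent subsequence, it cannot converge. ∎

## 4. Nonconvergence Theorems

We first prescribe a trajectory and then construct a norm that realizes it. Bolte and Pauwels [13] used smooth convex interpolation to build counterexamples in the plane. The locally finite sum in Lemma 4.1 is a standard renorming device [9, 14], and the chain of quarter circles in Lemma 4.2 comes from Hundal [15]. Hilbert norms are denoted by $|\cdot|$.

**Lemma 4.1.** *Let $Z$ be a Hilbert space, and let $(y_j,V_j,\xi_j)$ be a bounded sequence in $Z\times\mathbb R\times Z$ with distinct $y_j$. Suppose that:*

*(i) $y_j\rightharpoonup y$ and $\liminf|y_j-y|>0$;*

*(ii) $(V_j,\langle y_j,\xi_j\rangle,\xi_j)$ has finitely many weak cluster points;*

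*(iii) for some $\kappa>0$ and all $j,k$,*
$$D(y_j,y_k):=V_j-V_k-\langle y_j-y_k,\xi_k\rangle\ge\kappa|y_j-y_k|^2.$$

*Then, for large $M$, the space $\mathbb R\times Z$ has an equivalent uniformly convex norm, of class $C^\infty$ away from the origin, such that*
$$\|(M,y_j)\|^2=M^2+2V_j,\qquad J(M,y_j)=\Big(M+\frac{2V_j-\langle y_j,\xi_j\rangle}{M},\,\xi_j\Big). \tag{4.1}$$

*Proof.* Assume $\kappa\le1/2$. Let $Y_j=(M,y_j)$, and let $\Xi_j$ be the desired value of $JY_j$ minus $\kappa Y_j$. Define $n_j>0$ by
$$n_j^2=\langle Y_j,\Xi_j\rangle=(1-\kappa)M^2+2V_j-\kappa|y_j|^2.$$
Expansion gives
$$n_jn_k-\langle Y_j,\Xi_k\rangle=D(y_j,y_k)-\tfrac\kappa2|y_j-y_k|^2-\tfrac12(n_j-n_k)^2.$$
Condition (iii) implies $|V_j-V_k|\le|y_j-y_k|\sup_i|\xi_i|$, so $|n_j-n_k|=O(1/M)|y_j-y_k|$. Fix $M$ large, and put $z_j=Y_j/n_j$ and $\eta_j=\Xi_j/n_j$. For some $c>0$,
$$\langle z_j,\eta_j\rangle=1,\qquad0<\langle z_j,\eta_k\rangle\le1-c|y_j-y_k|^2. \tag{4.2}$$

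By (i), $\liminf_k|y_j-y_k|$ has a positive lower bound independent of $j$. This has two consequences. First, there are $\theta_k\in[1/2,1)$ with $\theta_k\to1$ and $\langle z_j,\eta_k\rangle\le\theta_k$ for $j\ne k$. Second, if $\mathcal F$ is the set of weak cluster points of $\{\eta_k\}$, there is $\theta\in(0,1)$ with $|\langle z_j,\eta\rangle|\le\theta$ for all $j$ and $\eta\in\mathcal F$. The set $\mathcal F$ is finite by (ii).

Choose nonnegative even convex $C^\infty$ functions $\chi,\chi_k$ vanishing on $[-\theta,\theta]$ and $[-\theta_k,\theta_k]$, respectively, with $\chi(1)=2$ and $\chi_k(1)=1$. Choose $\delta>0$ with $\delta\sup|z_j|\le\theta$, and set
$$\Psi(x)=\chi(\delta|x|)+\sum_{\eta\in\mathcal F}\chi(\langle x,\eta\rangle)+\sum_k\chi_k(\langle x,\eta_k\rangle).$$
The set $\{\Psi\le1\}$ is the unit ball of an equivalent norm $N$. It lies in the open set where $\max_{\eta\in\mathcal F}|\langle x,\eta\rangle|<1$. On that set the last sum is locally finite, because $\limsup_k|\langle x,\eta_k\rangle|<1$, the $\eta_k$ are bounded, and $\theta_k\to1$.

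Convexity gives $\langle x,\Psi'(x)\rangle\ge1$ when $\Psi(x)=1$. By the implicit function theorem, $N$ is $C^\infty$ away from zero. Since $\Psi(z_j)=1$ and $\Psi'(z_j)=\chi_j'(1)\eta_j$, we have $N(z_j)=1$ and $N'(z_j)=\eta_j$.

Finally, put $\|x\|^2=N(x)^2+\kappa|x|^2$. This norm is uniformly convex, and $JY_j=n_j\eta_j+\kappa Y_j$, which gives (4.1). ∎

We refer to $y_j$, $V_j$, and $\xi_j$ as *points*, *values*, and *slopes*.

**Lemma 4.2.** *For $R>0$ and $0<\varepsilon<1$, there is a sequence $\{c_n\}_{n\ge1}$ in $\ell^2$, with nonzero steps $\Delta_n=c_{n+1}-c_n\to0$, such that:*

*(i) $|c_1|=R$, $|c_n-c_1|\le\varepsilon$, and $\big||\Delta_{n+1}|/|\Delta_n|-1\big|\le\varepsilon$;*

*(ii) $\langle c_n,\Delta_n\rangle=0$, and $\langle c_k-c_{n+1},\Delta_n\rangle\ge0$ for $k>n$;*

*(iii) $c_n\rightharpoonup c_\infty$ and $\lim|c_n-c_\infty|>0$.*

*Moreover, $|c_n|$ increases to a limit, and*
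$$|c_k-c_n|^2\ge\sum_{j=n}^{k-1}|\Delta_j|^2=|c_k|^2-|c_n|^2\qquad(k>n), \tag{4.3}$$
$$|c_k-c_n|\ge\tfrac12|\Delta_n|,\qquad\langle c_k-c_n,c_n\rangle\le0\qquad(k\ne n). \tag{4.4}$$

*Proof.* Take orthonormal vectors $e,e_m,e_{m+1},\dots$, with $m\ge2$. Divide the quarter circle from $e_j$ to $e_{j+1}$ into $j^2$ equal arcs. List all division points in order as $v_1,v_2,\dots$, and let $\vartheta_n$ be the angle from $v_n$ to $v_{n+1}$. Then $v_n\rightharpoonup0$ and $\sum\vartheta_n^2<\infty$.

Starting with $s_1=1$ and $\rho_1\in(0,1)$, define
$$\rho_{n+1}=\rho_n\cos\vartheta_n,\qquad s_{n+1}=s_n+\frac{\rho_n^2\sin^2\vartheta_n}{s_n},\qquad c_n=s_ne+\rho_nv_n.$$
Then $\langle c_n,\Delta_n\rangle=0$, $\lim\rho_n>0$, and $s_n$ increases with $s_n\le1+\rho_1^2$. This gives (iii).

Suppose the step from $v_n$ ends at $v_{n+1}=\cos\theta\,e_j+\sin\theta\,e_{j+1}$, with $0<\theta\le\pi/2$. Then
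$$\rho_{n+1}v_{n+1}-\rho_nv_n=\rho_n\sin\vartheta_n\,(-\sin\theta\,e_j+\cos\theta\,e_{j+1}).$$
This vector is orthogonal to $v_{n+1}$ and has nonnegative inner product with every later $v_k$. Since $s_n$ increases, (ii) follows.

We also have $|\Delta_n|=\rho_n\sin\vartheta_n\,(1+O(\vartheta_n^2))$. So $|\Delta_{n+1}|/|\Delta_n|\to1$ uniformly in $n$ as $m\to\infty$. Taking $m$ large and $\rho_1$ small, and rescaling, gives (i).

Finally, (ii) implies $|c_k-c_n|^2\ge|c_k-c_{n+1}|^2+|\Delta_n|^2$ for $k>n$. This proves (4.3), and (4.4) follows from (4.3) and (i). ∎

The next theorem shows that a second operator can destroy the convergence in Theorem 3.2, even when it does not change the solution set.

**Theorem 4.3.** *Let $\beta\in[0,1)$. There are a uniformly convex renorming $X$ of $\ell^2$, of class $C^\infty$ away from zero, a continuous affine monotone operator $T$ with skew linear part, a closed subspace $C_0\supset T^{-1}0\ne\emptyset$, and a point $x_0\in C_0$ with the following property.*

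*Take $f=0$, $A=0$, $r_n=1$, $\alpha_n=\tilde\beta_n=0$, and $\beta_n=\beta$. Then (1.3) converges weakly to a point outside $\Omega$, and has no norm-convergent subsequence, in both of these cases:*

*(a) $C=C_0$, $\widetilde T=0$, and $\tilde\alpha_n\in[0,1]$ is arbitrary;*

*(b) $C=X$, $\widetilde T$ is the normal cone operator of $C_0$, and $\tilde\alpha_n=0$.*

*Proof.* Use Lemma 4.2 with $R=1$ and small $\varepsilon$. Constants in $O(\varepsilon)$ depend only on $\beta$.

*Step 1. We specify the data.*

Put $c_0=0$, $\Delta_0=c_1$, $c^*=4c_1$, and $L=2/(1-\beta)$. For $n\ge0$, define
$$w_n=\frac{2|\Delta_n|^2}{|c_{n+1}|^2}\,c_{n+1},\qquad t_n=\frac{w_n}{1-\beta}.$$
Since $\langle\Delta_n,c_{n+1}\rangle=|\Delta_n|^2$,
$$|w_n|^2=2\langle\Delta_n,w_n\rangle. \tag{4.5}$$
Set $k_0=-t_0=-Lc_1$, and $k_n=c_n+t_n$ for $n\ge1$. In $Z=\ell^2\times\ell^2$, use two kinds of points:

- *flat points* $(c,0)$, where $c$ is some $c_n$ or $c_n+w_n$, with slope $(c,0)$ and with repetitions discarded;
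- the points $P_n=(k_n,t_n)$, $n\ge0$, with slope $(c_n+t_n,\,c^*-k_n)$.

A point $y$ with slope $\xi$ receives the value $\frac12\langle y,\xi\rangle$. Thus
$$2D(y,y')=\langle y,\xi\rangle-2\langle y,\xi'\rangle+\langle y',\xi'\rangle.$$
As $t_n\to0$, conditions (i) and (ii) of Lemma 4.1 hold.

*Step 2. We verify condition (iii) of Lemma 4.1.*

For $n\ge1$, let
$$m_n=\langle t_n,c^*-k_n\rangle=(3L+O(\varepsilon))|\Delta_n|^2.$$
Since $|t_n|\le L|\Delta_n|^2$, we have $m_n\ge|t_n|^2$ for small $\varepsilon$. Lemma 4.2(i) gives $m_{n+1}-m_n=O(\varepsilon)|\Delta_n|^2$. By (4.3) and (4.4), for distinct $j,n\ge1$,
$$|m_j-m_n|=O(\varepsilon)|c_j-c_n|^2,\qquad|t_n|=O(\varepsilon)|c_j-c_n|. \tag{4.6}$$

For two flat points, $2D(y,y')=|y-y'|^2$. For a flat point $(c,0)$ and $P_n$ with $n\ge1$, in either order,
$$2D=|c-k_n|^2+m_n\ge|(c,0)-P_n|^2.$$
For distinct $j,n\ge1$, (4.6) gives
$$2D(P_n,P_j)=|k_n-k_j|^2+m_j-m_n+2\langle t_n,k_j-k_n\rangle=(1+O(\varepsilon))|c_n-c_j|^2.$$
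The quantity $|P_n-P_j|^2$ has the same form, so (iii) holds for these pairs.

It remains to treat $P_0=(-Lc_1,Lc_1)$, whose slope is $(Lc_1,(L+4)c_1)$. Up to errors $O(\varepsilon)$, every other point $y$ appears in this table.

| point $y$ | slope | $2D(y,P_0)$ | $2D(P_0,y)$ |
|---|---|---|---|
| $(0,0)$ | $(0,0)$ | $4L$ | $4L$ |
| $(c_1,0)$ | $(c_1,0)$ | $2L+1$ | $6L+1$ |
| $(2c_1,0)$ | $(2c_1,0)$ | $4$ | $8L+4$ |
| $(c_1,0)$ | $(c_1,3c_1)$ | $2L+1$ | $1$ |

All entries in the last two columns are at least $1$, and the points are bounded. The estimates also show that the points are distinct. So Lemma 4.1 applies for small $\varepsilon$. It gives a norm on $X=\mathbb R\times\ell^2\times\ell^2$ with $J(M,y)=(M,\xi)$ at each point.

*Step 3. We compute the iteration.*

Define
$$T(s,c,t)=(0,-t,c-c^*),\qquad C_0=\{(s,c,t):t=0\}.$$
Then $T^{-1}0=\mathbb R\times\{c^*\}\times\{0\}\subset C_0$. We show by induction that $x_n=(M,c_n,0)$, starting from $x_0=(M,0,0)$.

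Since $J(M,P_n)+T(M,P_n)=Jx_n$, we have $a_n=(M,P_n)$. Therefore
$$J\tilde x_n=\big(M,\ c_n+w_n,\ (1-\beta)(c^*-k_n)\big).$$
In both (a) and (b), $u_n=\Pi_{C_0}\tilde x_n$. This point is $(M,c_n+w_n,0)$, because its dual image differs from $J\tilde x_n$ by a functional vanishing on $C_0$.

For $z=(s,c,t)$, (4.5) gives
$$\phi(z,u_n)-\phi(z,x_n)=2\langle c_{n+1}-c,w_n\rangle.$$
Write $x'=(M,c_{n+1},0)$. As $w_n$ is a positive multiple of $c_{n+1}$,
$$H_n=\{z\in C:\langle z-x',Jx'-Jx_0\rangle\ge0\}.$$
Thus $x'=\Pi_{H_n}x_0$. Also $x'\in W_n$, since $\langle\Delta_n,c_n\rangle=0$. Hence $x_{n+1}=x'$.

The sequence converges weakly to $(M,c_\infty,0)$ and has no norm-convergent subsequence. Since $|c_\infty|\le1+\varepsilon<|c^*|$, its weak limit is not a zero of $T$. ∎

Applying Lemma 4.1 in the dual space gives the corresponding obstruction for convexity.

**Theorem 4.4.** *There are a uniformly smooth LUR renorming $X$ of $\ell^2$, a Lipschitz convex function $h$ attaining its minimum, and a point $x_0$ such that the hybrid sequence of $h$ converges weakly to a point that is not a minimizer. The sequence has no norm-convergent subsequence.*

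*Proof.* Use Lemma 4.2 with $R=5$ and small $\varepsilon$, and relabel the sequence as $\{c_n\}_{n\ge2}$. Place it in a hyperplane of $Z=\ell^2$ with unit normal $e'$. In this proof, $[s,t]$ denotes the vector $\frac s5c_2+te'$.

*Step 1. We specify the data.*

Put
$$c_0=[0,0],\quad c_1=[4,2],\quad w_0=[8,4],\quad w_1=[2,0],\quad a_0=[5,6],\quad a_1=[10,-1].$$
For $n\ge2$, put
$$w_n=\lambda_n(\Delta_n+|\Delta_n|^2c_n),\qquad a_n=\tfrac{11}5c_n-2e',$$
where the numbers $0<\lambda_n\le\varepsilon|\Delta_n|$ are chosen in Step 3. For every $n\ge0$, use two points:

- $c_n$, with value $\frac12|c_n|^2$ and slope $c_n$;
- $b_n=c_n+w_n$, with value $\frac12|c_n|^2+\langle c_{n+1},w_n\rangle$ and slope $a_n$.

Conditions (i) and (ii) of Lemma 4.1 are immediate.

*Step 2. We verify condition (iii) of Lemma 4.1.*

For $n\ge2$,
$$D(b_n,c_n)=\lambda_n|\Delta_n|^2,\qquad D(c_n,b_n)=\langle a_n-c_{n+1},w_n\rangle=\lambda_n|\Delta_n|^2\big(\tfrac65|c_n|^2-1\big).$$
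Both are at least $|w_n|^2$ for small $\varepsilon$.

Next let $j,n\ge2$ be distinct, $y\in\{c_j,b_j\}$, and $y'\in\{c_n,b_n\}$. By (4.4), $|w_j|+|w_n|=O(\varepsilon)|c_j-c_n|^2$. Up to an error of this size, $D(y,y')$ equals
$$\tfrac12|c_j-c_n|^2\quad\text{or}\quad\tfrac12|c_j-c_n|^2-\tfrac65\langle c_j-c_n,c_n\rangle.$$
By (4.4), both expressions are at least $\frac12|c_j-c_n|^2$. Also $|y-y'|=(1+O(\varepsilon))|c_j-c_n|$, so (iii) holds for these pairs.

Each remaining pair involves one of $c_0,c_1,b_0,b_1$. These four points have value $\frac12|y|^2$. Up to $O(\varepsilon)$, every other point is $[5,0]$, with value $\frac12|y|^2$ and slope $[5,0]$ or $[11,-2]$. For values of this form,
$$2D(y,y')=|y-\xi'|^2-|y'-\xi'|^2.$$
So it suffices that each slope be strictly closer to its own point than to the other four. This is clear when the slope equals the point. The squared distances in the other cases are as follows, with the slope's own point in bold.

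| slope | $[0,0]$ | $[4,2]$ | $[8,4]$ | $[6,2]$ | $[5,0]$ |
|---|---|---|---|---|---|
| $[5,6]$ | 61 | 17 | **13** | 17 | 36 |
| $[10,-1]$ | 101 | 45 | 29 | **25** | 26 |
| $[11,-2]$ | 125 | 65 | 45 | 41 | **40** |

Thus the points are distinct and (iii) holds for small $\varepsilon$, for every allowed choice of the $\lambda_n$.

*Step 3. We construct the function.*

Put $\sigma_0=12$, $\sigma_1=1$, and $\sigma_n=\lambda_n|\Delta_n|^2$ for $n\ge2$. Define
$$\psi_n(z)=\sigma_n+\langle a_n-z,w_n\rangle,\qquad h=\max\{0,\sup_n\psi_n\}.$$

We claim that $\psi_n(a_k)\le0$ for $k>n$. Direct computation gives $\psi_0(a_1)=0$, and for $k\ge2$,
$$\psi_0(a_k)=-4+O(\varepsilon),\qquad\psi_1(a_k)=-1+O(\varepsilon).$$
For $k>n\ge2$, Lemma 4.2(i) and (ii) give
$$\langle a_k-a_n,w_n\rangle=\tfrac{11}5\lambda_n\big(\langle c_k-c_n,\Delta_n\rangle+|\Delta_n|^2\langle c_k-c_n,c_n\rangle\big)\ge\tfrac{11}5(1-O(\varepsilon))\sigma_n\ge\sigma_n.$$
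This proves the claim.

We have $\psi_1(a_0)=11<\sigma_0$. Choose $\lambda_2,\lambda_3,\dots$ successively so small that $\psi_n(a_k)\le\sigma_k$ for all $k<n$. Then $h(a_n)=\psi_n(a_n)$, so
$$-w_n\in\partial h(a_n),\qquad n\ge0. \tag{4.7}$$
The function $h$ is Lipschitz and convex. By the claim, it attains its minimum $0$ at the weak limit of $\{a_n\}$.

*Step 4. We compute the iteration.*

Let $E=\mathbb R\times Z$ carry the norm from Lemma 4.1, and let $X=E^*$. Then $X$ is uniformly smooth, and $J=J_E^{-1}$ is norm continuous in both directions.

The space $X$ is also LUR. Indeed, suppose $\|z_n\|\to\|z\|=1$ and $\|z_n+z\|\to2$. Then $\phi(z,\frac12(z_n+z))\to0$. Uniform convexity of $X^*$ gives $J(\frac12(z_n+z))\to Jz$, and hence $z_n\to z$.

Regard $h$ as a function on $X=\mathbb R\times Z$ independent of the first coordinate. Set
$$x_n=J_E(M,c_n)=(M,c_n),\qquad u_n=J_E(M,b_n).$$
The second coordinate of $u_n$ is $a_n$. By (4.7), $Jx_n-Ju_n=(0,-w_n)\in\partial h(u_n)$, so $u_n=J_1^{\partial h}x_n$. The prescribed values give
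$$H_n=\{(s,z):\langle z-c_{n+1},w_n\rangle\ge0\},\qquad W_n=\{(s,z):\langle z-c_n,c_n\rangle\ge0\}.$$
Both inequalities are equalities at $x_{n+1}$. Moreover, $Jx_{n+1}-Jx_0=(0,c_{n+1})$ is a nonnegative combination of their normals:
$$c_1=\tfrac12w_0,\qquad c_2=\tfrac52w_1,\qquad c_{n+1}=(1-|\Delta_n|^2)c_n+\lambda_n^{-1}w_n\quad(n\ge2).$$
Therefore $x_{n+1}=\Pi_{H_n\cap W_n}x_0$, and $\{x_n\}$ is the hybrid sequence of $h$.

It has no norm-convergent subsequence, and it converges weakly to $(M,c_\infty)$. At that point $h\ge\psi_1(c_\infty)=11+O(\varepsilon)>0$. ∎

*Remark 4.5.* Take $\beta_n=\tilde\alpha_n=1/2$ in Theorem 4.3(a) and in Theorem 4.4. Every hypothesis of [1, Theorem 3.2] then holds except uniform smoothness in the first case and uniform convexity in the second. The proviso holds because the resolvent of $\widetilde T=0$ is the identity. Theorem 4.4 also shows that the alternative "$X$ is WUR or $x_0=0$" cannot be deleted from Theorem 3.2.

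*Remark 4.6.* The Kadec-Klee property is necessary in each individual space, by Proposition 3.5. For UG and WUR, we have shown that they cannot be replaced by $C^\infty$ smoothness and LUR, respectively. We do not claim that every space lacking one of them admits a counterexample. We also leave open whether Theorem 3.2 extends to a single relaxed resolvent.
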